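\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,cite}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{ex}{Example}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}
\sloppy

\title{Secure Distributed Storage When Every Server Leaks: Storage, Local Randomness, and a Seeded XOR-Based Coding Scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}
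\maketitle

\begin{abstract}
A uniformly distributed file is stored on $T$ servers and must be recoverable from any $\tau\geq2$ of them. An adversary reads the shares of $z<\tau$ servers, which may be selected with knowledge of the stored data. From every server, it also obtains an arbitrary function of that server's share, fixed in advance, whose length is $\mu$ times the file length. It may learn at most a fraction $\alpha$ of the file, in the sense of mutual information. For fixed parameters and long files, we determine (i)~the minimal share size in all cases, and (ii)~the entire region of share sizes and amounts of local randomness when $\alpha\leq z/\tau$, when $\tau=T$, or when $z\in\{0,\tau-1\}$. We also give (iii)~an explicit scheme that attains these limits and uses only XOR operations once a seed of polylogarithmic length has been drawn. The case $\mu=0$ recovers the trade-off of Chou and Kliewer. For $\mu>0$, the region can be non-convex, and storage and randomness cannot always be minimized together. For $\alpha\leq z/\tau$, the storage-optimal point is unchanged if the $z$ servers are fixed in advance.
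\end{abstract}

\section{Introduction}
Secret sharing \cite{shamir} protects a stored file against colluding servers, but makes every share as large as the file. Ramp and non-perfect schemes \cite{blakley,yamamoto,farras} save storage by relaxing privacy. Chou and Kliewer \cite{ck20} quantified this saving when all $T$ servers are needed for decoding and any $T-1$ of them may learn a fraction $\alpha<1-1/T$ of the file. Per file bit, the optimal share size is $1-\alpha$, the optimal amount of local randomness is $T(1-\alpha)-1$, and an XOR-based scheme attains both. In \cite{ck24} they extended the two optimal values to any recovery threshold $\tau$ and any number $z$ of colluding servers. A variant with public channels and secret keys is studied in \cite{keshvari}.

These results assume that the servers outside the coalition reveal nothing. We remove this assumption and let every server leak an arbitrary function of its share, of length $\mu H(F)$, where $F$ is the file. This is the local leakage model of \cite{bdir,goyal}. The schemes of \cite{ck20,ck24} are not designed for it. In fact, any scheme with a fixed XOR-based decoder then reveals at least a fraction $\min(\mu,1)$ of the file, however large its shares are.

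As an illustration, take $T=\tau=3$, $z=2$, and $\alpha=1/4$. For an $n$-bit file, the scheme of \cite{ck20} has shares $X_1,X_2,X_3$ of $3n/4$ bits and uses $5n/4$ random bits. Now let every server leak $n/2$ bits. We store
\begin{align*}
M_t\triangleq\big(G_\sigma^{-1}(X_t\Vert K_t),\ \sigma_t\big),\quad t\in\{1,2,3\},
\end{align*}
where $K_t$ consists of $n/2$ fresh random bits, $G_\sigma$ is an invertible binary matrix selected by a short seed $\sigma$, and $\sigma_t$ is a share of $\sigma$. Since no server knows $\sigma$, none can aim its leakage at $X_t$. Up to $o(n)$ terms, the adversary still learns only $n/4$ bits, with shares of $5n/4$ bits and $11n/4$ random bits. Our results show that neither number can be reduced.

The closest work with $\mu>0$ concerns the case $\alpha=0$. Srinivasan and Vasudevan \cite{sv} combined extractors with a secret-shared seed. Chandran, Kanukurthi, Obbattu, and Sekar \cite{ckos} stored random preimages of the shares under a linear extractor, and reached the optimal share size $1+\mu$ for $z=\tau-1$. The inner layer of our scheme, displayed above, is theirs, and we claim no novelty for the achievability of the optimal share size at $\alpha=0$. Nielsen and Simkin \cite{ns} used randomly chosen leakage functions to bound the share size of schemes in which a few shares determine all the others. Our converse also uses random leakage functions, analyzed as in random binning \cite{sw}, and applies to all schemes.

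Our main contribution is to extend the storage bound, the randomness bound, and the matching construction of \cite{ck20,ck24} to $\mu>0$. For coalitions that may depend on the stored data, we find the optimal share size for all parameters. We find the full storage--randomness region for $\alpha\leq z/\tau$, which is the range where randomness is needed at $\mu=0$, and for every $\alpha$ when $\tau=T$ or $z\in\{0,\tau-1\}$. To our knowledge, the optimal amount of randomness was not known even for $\alpha=0$. Two effects appear that are absent at $\mu=0$. The optimal share size can exceed the bounds obtained by counting the bits that the decoder and the adversary read. It can also be strictly better to give the protected data to only some of the servers.

Section~\ref{sec:ps} defines the model, Section~\ref{sec:res} states the results, and Section~\ref{sec:cs} describes the coding scheme. Section~\ref{sec:con} lists what remains open. The main proofs are in the appendices.

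\section{Problem statement}\label{sec:ps}
Notation: $\llbracket a,b\rrbracket$ is the set of integers from $a$ to $b$, $[a]^+\triangleq\max(0,a)$, $\Vert$ denotes concatenation, and logarithms are in base~$2$.

Fix integers $2\leq\tau\leq T$ and $0\leq z<\tau$, and reals $\alpha\in[0,1)$ and $\mu\geq0$. Define $\cT\triangleq\llbracket1,T\rrbracket$ and $r\triangleq T-\tau$. The file $F$ is uniform over $\{0,1\}^n$. All asymptotic notation refers to $n\to\infty$.

\begin{defn}
A $(\lambda_n,\rho_n)$ coding scheme consists of
\begin{itemize}
\item an encoder that maps $F$ and an independent uniform sequence $R$ of $\rho_n$ bits to shares $(M_t)_{t\in\cT}$ of $\lambda_n$ bits each;
\item for each $\cS\subseteq\cT$ of size $\tau$, a decoder that recovers $F$ without error from $M_{\cS}\triangleq(M_t)_{t\in\cS}$.
\end{itemize}
\end{defn}

\begin{defn}
An attack consists of
\begin{itemize}
\item leakage functions $f_t:\{0,1\}^{\lambda_n}\to\{0,1\}^{\ell}$, $t\in\cT$, where $\ell\triangleq\lfloor\mu n\rfloor$;
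\item a selection rule that maps $(F,R)$ to a coalition $\cZ\subset\cT$ of size $z$.
\end{itemize}
Its view is $V\triangleq(\cZ,M_{\cZ},L_{\cT})$, where $L_t\triangleq f_t(M_t)$. The attack is static if the selection rule is constant.
\end{defn}

\begin{defn}
A pair $(\lambda,\rho)$, where $\rho=\infty$ is allowed, is achievable if there are $(\lambda_n,\rho_n)$ coding schemes with $\limsup\lambda_n/n\leq\lambda$, $\limsup\rho_n/n\leq\rho$, and
\begin{align}
\limsup_{n\to\infty}\ \max_{\textup{attacks}}\frac{I(F;V)}{H(F)}\leq\alpha.\quad\text{(Privacy)}\label{eq:priv}
\end{align}
Let $\lambda^\star$ be the infimum of the $\lambda$ for which $(\lambda,\infty)$ is achievable.
\end{defn}

The selection rule covers, in particular, an adversary that picks its coalition after seeing the leakage. Taking $\mu=0$ and static attacks gives the problem of \cite{ck24} for uniform files and shares of equal size. Taking also $\tau=T$ and $z=T-1$ gives the problem of \cite{ck20}.

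\section{Main results}\label{sec:res}
For $k\in\llbracket1,\tau-z\rrbracket$, define
\begin{align*}
m_k\triangleq z+k+r,\qquad\bar m_k\triangleq\min(m_k,\tau).
\end{align*}
Let $\cR_k$ be the set of pairs $(\lambda,\rho)$ for which there exist $x\geq0$ and $\varphi\in[0,\mu]$ such that
\begin{align}
k(x-\mu)-r(\mu-\varphi)&\geq1-\alpha,\label{c1}\\
\lambda&\geq x,\label{c2}\\
\tau\lambda&\geq1+\bar m_k\varphi,\label{c3}\\
\rho&\geq m_k\varphi,\label{c4}\\
\rho&\geq(z+k)x+r\varphi-1.\label{c5}
\end{align}
In our scheme, $m_k$ servers hold protected data. Each of them stores $xn$ bits, which include $\varphi n$ bits of fresh randomness.

\begin{thm}[Minimal storage size]\label{th:storage}
We have
\begin{align*}
\lambda^\star=\min_{k\in\llbracket1,\tau-z\rrbracket}\max\bigg\{&\frac1\tau,\ \mu+\frac{1-\alpha}{k},\\
&\frac{\bar m_k\big(1-\alpha+(k+r)\mu\big)+r}{k\bar m_k+r\tau}\bigg\}.
\end{align*}
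In particular, $\lambda^\star=\mu+\frac{1-\alpha}{\tau-z}$ when $\alpha\leq z/\tau$.
\end{thm}

\begin{thm}[Storage--randomness region]\label{th:region}
(i) Assume $\alpha\leq z/\tau$. Then $(\lambda,\rho)$ is achievable if and only if, for some $k\in\llbracket1,\tau-z\rrbracket$,
\begin{align}
\lambda\geq\mu+\frac{1-\alpha}{k}\quad\text{and}\quad
\rho\geq m_k\mu+\frac{z(1-\alpha)}{k}-\alpha.\label{eq:stair}
\end{align}
(ii) Assume $\tau=T$ or $z\in\{0,\tau-1\}$. Then, for every $\alpha\in[0,1)$, the set of achievable pairs is $\bigcup_k\cR_k$.
\end{thm}

\begin{thm}[Achievability]\label{th:ach}
For every $k\in\llbracket1,\tau-z\rrbracket$, each pair in $\cR_k$ is achieved by the scheme of Section~\ref{sec:cs}. The scheme runs in time polynomial in $n$. Once a random seed of $O(\log^3n)$ bits is fixed, its encoder and decoders use only XOR operations.
\end{thm}

\begin{thm}[Static attacks]\label{th:static}
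Assume $\alpha\leq z/\tau$, and require \eqref{eq:priv} only for static attacks. The minimal storage size is still $\mu+\frac{1-\alpha}{\tau-z}$, and the minimal randomness at this storage size is still
\begin{align*}
T\mu+\frac{z-\tau\alpha}{\tau-z}.
\end{align*}
If $\alpha=0$, the whole region in Theorem~\ref{th:region}(i) is unchanged.
\end{thm}

\begin{cor}\label{cor}
Assume $z=\tau-1$. The achievable pairs are those that dominate, in both coordinates, the point
\begin{align*}
\big(1-\alpha+\mu,\ \tau(1-\alpha)-1+T\mu\big)&\quad\text{if }\alpha\leq1-1/\tau,\\
\big(1/\tau+\varphi^\star,\ T\varphi^\star\big)&\quad\text{if }\alpha\geq1-1/\tau,
\end{align*}
where $\varphi^\star\triangleq\big[\mu-\frac{\alpha-1+1/\tau}{r+1}\big]^+$. In the setting $\tau=T$ of \cite{ck20}, this point is
\begin{align*}
\big(\max\{1-\alpha+\mu,\,1/T\},\ [T(1-\alpha+\mu)-1]^+\big).
\end{align*}
\end{cor}

\begin{rem}
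The bound on $\rho$ in \eqref{eq:stair} is convex in $k$, and its increment from $k-1$ to $k$ is $\mu-\frac{z(1-\alpha)}{k(k-1)}$. Hence, for $\alpha\leq z/\tau$, one scheme minimizes both storage and randomness if and only if $\mu(\tau-z)(\tau-z-1)\leq z(1-\alpha)$. This always holds at $\mu=0$, in agreement with \cite{ck24}.
\end{rem}

The seed cannot be dispensed with when $\alpha<\mu$, by the following standard attack on linear schemes (see, e.g., \cite{bdir}).

\begin{prop}
If some decoder is a fixed $\mathrm{GF}(2)$-linear map, then a static attack attains $I(F;V)\geq\min(\ell,n)$.
\end{prop}
\begin{proof}
Write $F=\bigoplus_{t\in\cS}D_tM_t$ with binary matrices $D_t$. Let Server $t\in\cS$ leak the first $\min(\ell,n)$ bits of $D_tM_t$. The XOR of these leakages is a prefix of $F$.
\end{proof}

\section{Coding scheme}\label{sec:cs}
Fix $k$ and $(\lambda,\rho)\in\cR_k$, and write $m\triangleq m_k$, $\bar m\triangleq\bar m_k$. Servers $1,\dots,m$ are called active, and the other $\tau-z-k$ servers are called passive.

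\subsection{Preliminaries}
We first choose $u>0$ and $\varphi\in[0,\mu]$ such that
\begin{gather}
u+\varphi\leq\lambda,\qquad m\varphi+[(z+k)u-1]^+\leq\rho,\label{p1}\\
\tau u+(\tau-\bar m)\varphi\geq1,\qquad ku\leq1,\label{p2}\\
ku-(k+r)(\mu-\varphi)\geq1-\alpha.\label{p3}
\end{gather}
Start from $(x,\varphi)$ satisfying \eqref{c1}--\eqref{c5} and set $u\triangleq x-\varphi$. Then \eqref{p3} is \eqref{c1}, and it forces $u>0$.
\begin{itemize}
\item If $(z+k)u\leq1$, raise $u$ to $\min\{1/(z+k),\lambda-\varphi\}$. Then \eqref{p1} follows from \eqref{c4}, and \eqref{p2} follows from $z+k\leq\tau$ and \eqref{c3}.
\item If $(z+k)u>1$, increase $\varphi$ while keeping $kx+r\varphi$ constant, until $(z+k)u=1$ or $\varphi=\mu$. Since $x$ does not increase, \eqref{c1}, \eqref{c2}, and \eqref{c5} are preserved. They give \eqref{p1} and \eqref{p3}, and we have $\tau u\geq1$. If $ku>1$ at this point, then $\varphi=\mu$, and we replace $u$ by $1/k$.
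\end{itemize}

Define $a\triangleq\lceil un\rceil$, $b\triangleq\lceil\varphi n\rceil$, and $w\triangleq a+b$. We use the following linear extractor.

\begin{lem}[{\cite{rrv}; see also \cite{cds}}]\label{lem:ext}
For $\kappa\leq w$ and $\varepsilon>0$, there are explicit $\mathrm{GF}(2)$-linear maps $\mathrm{Ext}_\sigma:\{0,1\}^w\to\{0,1\}^\nu$, $\sigma\in\{0,1\}^d$, with $d=O(\log^3(w/\varepsilon))$ and $\nu=\kappa-O(d)$, that have the following property. If $W$ has min-entropy at least $\kappa$, and $\sigma$ is uniform and independent of $W$, then $(\sigma,\mathrm{Ext}_\sigma(W))$ is within variational distance $\varepsilon$ of uniform.
\end{lem}

Take $\varepsilon\triangleq1/n$ and $\kappa\triangleq w-\ell-\lceil\log n\rceil$. By \eqref{p3} we have $u+\varphi>\mu$, so $\kappa$ grows linearly in $n$. Since $\varphi\leq\mu$, we have $\nu\leq\kappa\leq a$ and
\begin{align}
a-\nu=(\mu-\varphi)n+O(\log^3n).\label{eq:gap}
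\end{align}
A non-surjective linear map sends a uniform input at distance at least $1/2$ from uniform. Thus at most a fraction $2/n$ of the maps $\mathrm{Ext}_\sigma$ are non-surjective. Replace those by the projection on the first $\nu$ coordinates, which raises the error to at most $3/n$. Then complete each $\mathrm{Ext}_\sigma$ to an invertible $w\times w$ binary matrix $G_\sigma$ whose first $\nu$ rows are $\mathrm{Ext}_\sigma$.

\subsection{Coding Scheme}
We take $n$ large, and pad the seed if necessary, so that the fields below are large enough.

\noindent\textbf{Step 1}. Take a Reed--Solomon code of length $k+T$ and dimension $\tau$ over $\mathrm{GF}(2^a)$, with coordinates $S_1,\dots,S_k,X_1,\dots,X_T$. If $m<\tau$ and $\varphi>0$, take also a Reed--Solomon code of length $T-m$ and dimension $\tau-m$ over $\mathrm{GF}(2^b)$, with coordinates $Q_{m+1},\dots,Q_T$. Otherwise, let each $Q_t$ be a string of $b$ zeros. Write the bits of $F$ successively into
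\begin{enumerate}
\item $S\triangleq(S_1,\dots,S_k)$ and then $X_1,\dots,X_z$;
\item $X_{m+1},\dots,X_T$ and then the information symbols of the second code.
\end{enumerate}
The file fits by \eqref{p2}. Fill the unused positions of the first group with random bits, and those of the second group with zeros. This sets exactly $\tau$ coordinates of the first code, so both codewords are determined.

\noindent\textbf{Step 2}. Draw a uniform seed $\sigma\in\{0,1\}^d$. Split it into $(\sigma_t)_{t\in\cT}$ with Shamir's scheme of threshold $\tau$ over $\mathrm{GF}(2^d)$.

\noindent\textbf{Step 3}. For each active server, draw a uniform $K_t\in\{0,1\}^b$ and define $W_t\triangleq G_\sigma^{-1}(X_t\Vert K_t)$. Store
\begin{align*}
M_t\triangleq\begin{cases}(W_t,\sigma_t)&\text{if }t\leq m,\\(X_t,Q_t,\sigma_t)&\text{if }t>m.\end{cases}
\end{align*}

\subsection{Examples}
\begin{ex}[$T=5$, $\tau=4$, $z=1$, $\alpha=0$, $\mu=1$]
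Take $\varphi=1$ and $u=1/k$. The choices $k=3,2,1$ use $5,4,3$ active servers and give
\begin{align*}
(\lambda,\rho)=(4/3,16/3),\quad(3/2,9/2),\quad(2,4).
\end{align*}
These are the three corners of the region. The midpoint $(7/4,17/4)$ of the last two is not achievable, even against static attacks. Time sharing fails because a server can spend its whole leakage budget on one part of its share.
\end{ex}

\begin{ex}[$T=3$, $\tau=2$, $z=1$, $\alpha=3/4$, $\mu=1/4$]
Counting bits gives only $\lambda\geq1/\tau=1/2$ and $\lambda\geq1-\alpha+\mu=1/2$. By Corollary~\ref{cor}, the optimum is $(\lambda,\rho)=(5/8,3/8)$. It is attained with $u=1/2$ and $\varphi=1/8$, so each server adds fewer fresh bits than it leaks.
\end{ex}

\begin{ex}[Role of the selection rule]\label{ex:static}
Let $T=\tau=2$ and $\mu>0$. The scheme for $z=0$, $\alpha=0$, $k=1$ has $(\lambda,\rho)=(1+\mu,\mu)$, and Appendix~\ref{app:ach} shows that it stays private when the passive share is revealed. Exchange the roles of the two servers with probability $1/2$, and record the choice in one extra bit. A static attack with $z=1$ then learns at most $n/2+o(n)$ bits, whereas \eqref{eq:stair} requires $\rho\geq2\mu$ for $z=1$ and $\alpha=1/2$. Thus Theorem~\ref{th:static} does not extend to the whole region for all $\alpha>0$. This scheme exposes the entire file half of the time, and the selection rule excludes such behavior.
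\end{ex}

\section{Concluding remarks}\label{sec:con}
We have extended the rate--privacy trade-off of \cite{ck20,ck24} to servers that all leak, with a scheme that is XOR-based apart from a short seed. Three questions remain open. First, when $\alpha>z/\tau$, $\tau<T$, and $1\leq z\leq\tau-2$, we know the optimal storage size, but we have not proved that $\bigcup_k\cR_k$ is the whole region. Second, for static attacks and $\alpha>0$, Theorem~\ref{th:static} identifies only the storage-optimal point, and only for $\alpha\leq z/\tau$. Third, our scheme does not cover leakage functions that depend on earlier leakage, since a first round could reveal the seed. When $z\leq\tau-2$, it does cover functions that depend on the shares of the coalition (Remark~\ref{rem:strong}).

\appendices

\section{Reduction of the converse to polymatroids}\label{app:red}
Define $\cN\triangleq\{0\}\cup\cT$ and $M_0\triangleq F$. A polymatroid is a non-decreasing submodular set function $h$ with $h(\emptyset)=0$. We write $h(\cA|\cB)\triangleq h(\cA\cup\cB)-h(\cB)$ and omit braces around singletons. A polymatroid on $\cN$ is \emph{admissible} if
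\begin{gather*}
h(0)=1,\quad h(\cN)\leq1+\rho,\quad h(t)\leq\lambda\ \text{ for }t\in\cT,\\
h(0|\cS)=0\ \text{ for }\cS\subseteq\cT\text{ with }|\cS|\geq\tau.
\end{gather*}
For $\cZ\subset\cT$ of size $z$, define
\begin{align}
E_{\cZ}(h)\triangleq&\min_{\cZ\subseteq\cB\subseteq\cT}\big[h(\cB\cup0)+\mu(T-|\cB|)\big]\nonumber\\
&-\min_{\cZ\subseteq\cA\subseteq\cT}\big[h(\cA)+\mu(T-|\cA|)\big].\label{eq:E}
\end{align}

\begin{lem}\label{lem:poly}
If $(\lambda,\rho)$ is achievable, then there is an admissible $h$ with $E_{\cZ}(h)\geq1-\alpha$ for every $\cZ$ of size $z$.
\end{lem}

\begin{proof}
The function $E_{\cZ}$ is not linear, so we work with information densities instead of entropies. For a random variable $Y$, let $P(Y)$ denote the probability of its observed value, and similarly for conditional probabilities. For each outcome $\omega=(F,R)$, define
\begin{align*}
\iota(\cA)\triangleq-\log P(M_{\cA}),\quad\cA\subseteq\cN.
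\end{align*}
For every $\omega$, the function $\iota$ is non-decreasing, $\iota(\emptyset)=0$, $\iota(0)=n$, and $\iota(\cN)\leq n+\rho_n$. By decodability, $\iota(\cS\cup0)=\iota(\cS)$ for $\cS\subseteq\cT$ with $|\cS|\geq\tau$. Moreover,
\begin{align*}
\EE\big[2^{\iota(t)}\big]\leq2^{\lambda_n},\qquad
\EE\bigg[\frac{P(M_{\cA})P(M_{\cB})}{P(M_{\cA\cap\cB})P(M_{\cA\cup\cB})}\bigg]\leq1.
\end{align*}
Let $\delta\triangleq\sqrt n$. By Markov's inequality, with probability $1-o(1)$ we have, for all $t,\cA,\cB$,
\begin{gather}
\iota(t)\leq\lambda_n+\delta,\label{g1}\\
\iota(\cA\cup\cB)+\iota(\cA\cap\cB)\leq\iota(\cA)+\iota(\cB)+\delta.\label{g2}
\end{gather}

Choose the $f_t$ independently and uniformly at random, and define $V_{\cZ}\triangleq(M_{\cZ},L_{\cT})$ for each fixed $\cZ$. Fix $\omega$. Another outcome whose shares agree with those of $\omega$ exactly on $\cA$ produces the same $L_{\cT}$ with probability $2^{-\ell(T-|\cA|)}$ over the choice of the functions. Hence
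\begin{align*}
\EE_f\big[P(V_{\cZ})\big]\leq\sum_{\cZ\subseteq\cA\subseteq\cT}2^{-\iota(\cA)-\ell(T-|\cA|)}.
\end{align*}
By Markov's inequality, except with probability $2^{T-\delta}$,
\begin{align}
-\log P(V_{\cZ})\geq\min_{\cZ\subseteq\cA\subseteq\cT}\big[\iota(\cA)+\ell(T-|\cA|)\big]-\delta.\label{eq:low}
\end{align}
Next, fix the functions and a set $\cB$ with $\cZ\subseteq\cB\subseteq\cT$. The pair $(F,V_{\cZ})$ is a function of $(F,M_{\cB},L_{\cT\setminus\cB})$, and $L_{\cT\setminus\cB}$ takes at most $2^{\ell(T-|\cB|)}$ values. So, except with probability $2^{-\delta}$,
\begin{align}
-\log P(F,V_{\cZ})\leq\iota(\cB\cup0)+\ell(T-|\cB|)+\delta.\label{eq:up}
\end{align}
Define $g_{\cZ}\triangleq-\frac1n\log P(F|V_{\cZ})\geq0$. By \eqref{eq:low}, \eqref{eq:up}, and averaging, we can fix the functions so that, with probability $1-o(1)$,
\begin{align}
g_{\cZ}\leq E_{\cZ}(\iota/n)+(2\delta+T)/n\quad\text{for all }\cZ.\label{g3}
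\end{align}
Call $\omega$ \emph{typical} if \eqref{g1}, \eqref{g2}, and \eqref{g3} hold. For any sequence of typical outcomes $\omega_n$, the functions $\iota/n$ are bounded by \eqref{g1} and \eqref{g2}, and each of their limit points is admissible.

Since $F$ takes $2^n$ values, $\PP[g_{\cZ}>1+s/n]\leq2^{-s}$ for $s\geq0$. Therefore
\begin{align}
\EE\big[[g_{\cZ}-1]^+\big]=O(1/n),\label{eq:tail}
\end{align}
and the atypical outcomes contribute $o(1)$ to $\EE[g_{\cZ}]$.

Let the selection rule pick a $\cZ$ that minimizes $g_{\cZ}$. Conditional entropy is at most conditional cross-entropy, so $H(F|V)\leq n\EE[\min_{\cZ}g_{\cZ}]$. By \eqref{eq:priv},
\begin{align}
\EE\big[\min_{\cZ}g_{\cZ}\big]\geq1-\alpha-o(1).\label{eq:min}
\end{align}
Thus there are typical outcomes $\omega_n$ with $\min_{\cZ}g_{\cZ}\geq1-\alpha-o(1)$. Let $h$ be a limit point of $\iota/n$ along them. The claim follows from \eqref{g3} and the continuity of $E_{\cZ}$.
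\end{proof}

For an admissible $h$, define the polymatroid $\hat h(\cA)\triangleq h(\cA|0)$ on $\cT$. It satisfies
\begin{align}
\hat h(\cT)\leq\rho,\qquad\hat h(\cS)=h(\cS)-1\leq\tau\lambda-1\ \text{ if }|\cS|=\tau.\label{eq:hat}
\end{align}
For $g\in\{h,\hat h\}$, call $\cZ$ \emph{$g$-heavy} if $g(\cZ)\geq z\,g(t|\cZ)$ for all $t\in\cT\setminus\cZ$. Such a set of size $z$ exists: add servers one at a time, always with the largest increment of $g$, and apply submodularity. We also use Han's inequality \cite{han}: the average of a polymatroid over the subsets of size $i$ is a concave function of $i$.

\begin{lem}\label{lem:one}
Let $h$ be admissible, and assume $E_{\cZ}(h)\geq\gamma>0$. There exist $k\in\llbracket1,\tau-z\rrbracket$, $x\leq\lambda$, and $y\geq0$, with $y=0$ if $r=0$, such that
\begin{align}
kx\geq\gamma+k\mu,\qquad kx+ry\geq\gamma+(k+r)\mu.\label{eq:xy}
\end{align}
Moreover:
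\begin{enumerate}
\item[(a)] if $\cZ$ is $h$-heavy, then $1+\rho\geq(z+k)x+ry$;
\item[(b)] if $\cZ$ is $\hat h$-heavy, then $\rho\geq m_ky$ and $\tau\lambda\geq1+\bar m_ky$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\cA$ attain the second minimum in \eqref{eq:E}. Taking $\cB=\cA$ gives
\begin{align}
h(0|\cA)\geq E_{\cZ}(h)\geq\gamma>0,\label{eq:A}
\end{align}
so $z\leq|\cA|<\tau$. Define $k\triangleq\tau-|\cA|$ and $\cU\triangleq\cT\setminus\cA$, so that $|\cU|=k+r$. For $\cX\subseteq\cU$ with $|\cX|\geq k$, we have $h(0|\cA\cup\cX)=0$. Taking $\cB=\cA\cup\cX$ in \eqref{eq:E} then gives
\begin{align}
h(\cX|\cA)\geq\gamma+\mu|\cX|,\label{eq:X}
\end{align}
and we also have $\hat h(\cX|\cA)=h(\cX|\cA)-h(0|\cA)$.

Let $c_i$ and $\hat c_i$ be the averages of $h(\cX|\cA)$ and $\hat h(\cX|\cA)$ over the subsets $\cX\subseteq\cU$ of size $i$. Define
\begin{align*}
x\triangleq\frac{c_k}{k},\qquad y\triangleq\frac{c_{k+r}-c_k}{r}=\frac{\hat c_{k+r}-\hat c_k}{r},
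\end{align*}
with $y\triangleq0$ if $r=0$. Then \eqref{eq:xy} follows from \eqref{eq:X}. By concavity,
\begin{align*}
x\leq c_1\leq\lambda,\qquad\hat c_i\geq iy\ \text{ for }i\in\llbracket1,k+r\rrbracket.
\end{align*}

(a) Since $\cZ\subseteq\cA$, we have $h(\cZ)\geq zc_1\geq zx$. Hence
\begin{align*}
1+\rho\geq h(\cT)\geq h(\cZ)+h(\cU|\cA)\geq zx+kx+ry.
\end{align*}

(b) In the same way, $\hat h(\cZ)\geq z\hat c_1\geq zy$. So for each $i\in\llbracket1,k+r\rrbracket$, some $\cX\subseteq\cU$ of size $i$ satisfies
\begin{align*}
\hat h(\cZ\cup\cX)\geq\hat h(\cZ)+\hat h(\cX|\cA)\geq(z+i)y.
\end{align*}
Taking $i=k+r$ gives $\hat h(\cT)\geq m_ky$. Taking $i=\bar m_k-z$ and enlarging $\cZ\cup\cX$ to a set $\cS$ of size $\tau$ gives $\hat h(\cS)\geq\bar m_ky$. We conclude with \eqref{eq:hat}.
\end{proof}

In Appendices~\ref{app:st} and~\ref{app:reg}, we apply Lemma~\ref{lem:one} with $\gamma=1-\alpha$ to the polymatroid of Lemma~\ref{lem:poly}, and we set $\varphi\triangleq\min(y,\mu)$. Then \eqref{c1} and \eqref{c2} always hold, part (a) gives \eqref{c5}, and part (b) gives \eqref{c3} and \eqref{c4}.

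\section{Proof of Theorem \ref{th:storage}}\label{app:st}
If $(\lambda,\infty)$ is achievable, an $\hat h$-heavy coalition shows that \eqref{c1}--\eqref{c3} hold for some $k$, $x$, and $\varphi$. Conversely, if they hold, then $(\lambda,\rho)\in\cR_k$ for large $\rho$, and Theorem~\ref{th:ach} applies.

For given $k$ and $\lambda$, the best choice in \eqref{c1}--\eqref{c3} is $x=\lambda$ and $\varphi=\min\{\mu,(\tau\lambda-1)/\bar m_k\}$. The system is therefore feasible if and only if $\tau\lambda\geq1$, $k(\lambda-\mu)\geq1-\alpha$, and
\begin{align*}
k(\lambda-\mu)-r\mu+r(\tau\lambda-1)/\bar m_k\geq1-\alpha.
\end{align*}
Solving for $\lambda$ gives the three terms in the theorem.

For $k=\tau-z$, the third term equals $\mu+\frac{1-\alpha+r/\tau}{k+r}$. If $\alpha\leq z/\tau$, then $(1-\alpha)/k\geq1/\tau$, so the second term is the largest of the three. A smaller $k$ increases the second term, which proves the last claim.

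\section{Proofs of Theorem \ref{th:region} and Corollary \ref{cor}}\label{app:reg}
\subsection{Part (i)}
An $h$-heavy coalition gives $\lambda\geq x\geq\mu+(1-\alpha)/k$ and
\begin{align*}
1+\rho&\geq zx+(kx+ry)\\
&\geq z\Big(\mu+\frac{1-\alpha}{k}\Big)+1-\alpha+(k+r)\mu,
\end{align*}
which is \eqref{eq:stair}. Conversely, assume \eqref{eq:stair}, and take $x=\mu+(1-\alpha)/k$ and $\varphi=\mu$. Then \eqref{c1}, \eqref{c2}, and \eqref{c5} hold. Since $\alpha\leq z/\tau$,
\begin{align*}
\frac{\tau(1-\alpha)}{k}\geq\frac{(z+k)(1-\alpha)}{k}\geq\frac{\tau(1-\alpha)}{\tau-z}\geq1,
\end{align*}
which gives \eqref{c3} and \eqref{c4}. Theorem~\ref{th:ach} concludes the proof.

\subsection{Part (ii)}
By Theorem~\ref{th:ach}, only the converse is needed.
\begin{itemize}
\item Assume $\tau=T$. Take an $h$-heavy coalition, which gives \eqref{c5}. Here $\varphi=0$, so \eqref{c4} is trivial, and \eqref{c3} follows from \eqref{eq:hat}.
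\item Assume $z=0$. The empty coalition is both $h$-heavy and $\hat h$-heavy.
\item Assume $z=\tau-1$. In the proof of Lemma~\ref{lem:one}, we have $\cA=\cZ$ and $k=1$ for every $\cZ$. Replace $x$ and $y$ by their averages over $\cZ$, which still satisfy $x\leq\lambda$ and \eqref{eq:xy}. Let $h_i$ and $\hat h_i$ be the averages of $h$ and $\hat h$ over the subsets of $\cT$ of size $i$. Then
\begin{align*}
x=h_\tau-h_{\tau-1},\qquad ry=h_T-h_\tau=\hat h_T-\hat h_\tau.
\end{align*}
By concavity, $h_T\geq\tau x+ry$, $\hat h_\tau\geq\tau y$, and $\hat h_T\geq Ty$. Together with $h_T\leq1+\rho$ and \eqref{eq:hat}, these give \eqref{c3}--\eqref{c5}.
\end{itemize}

\subsection{Corollary \ref{cor}}
The first case is Part (i) with $k=1$. In the second case, the choice $(x,\varphi)=(1/\tau+\varphi^\star,\varphi^\star)$ shows that the stated point lies in $\cR_1$. Conversely, let $(x,\varphi)$ satisfy \eqref{c1}--\eqref{c5}. If $\varphi\geq\varphi^\star$, then \eqref{c3} and \eqref{c4} give the two bounds. If $\varphi<\varphi^\star$, then $\varphi^\star>0$, and \eqref{c1} reads $x+r\varphi\geq1/\tau+(r+1)\varphi^\star$. Hence $\lambda\geq x\geq1/\tau+\varphi^\star$, and \eqref{c5} gives $\rho\geq(\tau-1)x+(x+r\varphi)-1\geq T\varphi^\star$.

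\section{Proof of Theorem \ref{th:ach}}\label{app:ach}
Each share has $a+b+d$ bits, and the encoder uses $[(z+k)a-n]^++mb+\tau d$ random bits. By \eqref{p1}, the rates are at most $\lambda$ and $\rho$. All steps take polynomial time, and they are $\mathrm{GF}(2)$-linear for fixed $\sigma$.

\emph{Decodability}: Any $\tau$ servers recover $\sigma$, hence their symbols $X_t$, hence the first codeword. At least $T-m-r=\tau-m$ of them are passive, so they also recover the second codeword.

\emph{Privacy}: Fix an attack, and let $\Pi\triangleq(X_t,Q_t)_{t>m}$. Given $\Pi$, the vector $(S,X_1,\dots,X_z)$ is uniform. Any $\tau$ coordinates of the first code form an information set. Therefore, given $\Pi$, any $z+k$ symbols among $S_1,\dots,S_k,X_1,\dots,X_m$ are jointly uniform and determine the others.

\subsection{One active server}
Let $t\leq m$. Given $(\sigma,\sigma_t)$, the string $X_t\Vert K_t$ is uniform, and so is $W_t$. Since $\tau\geq2$, the share $\sigma_t$ is independent of $\sigma$. Hence $(W_t,\sigma_t,L_t)$ is independent of $\sigma$. Define
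\begin{align*}
p_t(l|\xi)&\triangleq\PP[L_t=l\,|\,X_t=\xi,\sigma,\sigma_t],\\
q_t(l)&\triangleq\PP[L_t=l\,|\,\sigma,\sigma_t].
\end{align*}
We claim that
\begin{align}
\PP\big[p_t(L_t|X_t)>2^{a-\nu+1}q_t(L_t)\big]\leq8/n.\label{eq:chan}
\end{align}
The leakage $L_t$ takes at most $2^\ell$ values. So, except with probability $1/n$ over $(\sigma_t,L_t)$, the string $W_t$ is conditionally uniform on a set of size at least $2^{w-\ell}/n\geq2^\kappa$. Let $X_t'\triangleq\mathrm{Ext}_\sigma(W_t)$, which consists of the first $\nu$ bits of $X_t$. By the extractor property, $(\sigma,\sigma_t,L_t,X_t')$ is within distance $4/n$ of the same tuple with $X_t'$ replaced by an independent uniform string.

If two distributions are at distance at most $\eta$, then under the first one, their likelihood ratio exceeds $2$ with probability at most $2\eta$. Since $X_t'$ is uniform given $(\sigma,\sigma_t)$, it follows that
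\begin{align*}
P(L_t|X_t',\sigma,\sigma_t)\leq2q_t(L_t)
\end{align*}
except with probability $8/n$. The left-hand side is the average of $p_t(L_t|\xi)$ over the $2^{a-\nu}$ extensions $\xi$ of $X_t'$, so it is at least $2^{\nu-a}p_t(L_t|X_t)$. This proves \eqref{eq:chan}.

\subsection{A fixed coalition}
Fix $\cZ$, and let $\cA$ be a set of $z$ active servers that contains the active servers of $\cZ$. Let $\cU$ be the set of the other $k+r$ active servers, and define
\begin{align*}
C\triangleq\big(\sigma,(\sigma_t)_{t\in\cT},\Pi,W_{\cA}\big).
\end{align*}
Then $V_{\cZ}=(M_{\cZ},L_{\cT})$ is a function of $(C,L_{\cU})$. Given $C$, the vector $S$ is uniform on $\{0,1\}^{ka}$ and determines every $X_t$. Given $(C,S)$, the leakages $L_t$, $t\in\cU$, are independent with laws $p_t(\cdot|X_t)$, because the $K_t$ are independent.

Define
\begin{align*}
J\triangleq ka-(k+r)(a-\nu+1)-\log n.
\end{align*}
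By \eqref{eq:gap} and \eqref{p3}, $J\geq(1-\alpha)n-o(n)$. Let $\cL$ be any list of at most $2^J$ candidates for $S$ that is computed from $(C,L_{\cU})$. Let $\mathcal G$ be the event that $p_t(L_t|X_t)\leq2^{a-\nu+1}q_t(L_t)$ for all $t\in\cU$. Then
\begin{align*}
&\PP[S\in\cL,\ \mathcal G\,|\,C]\\
&\leq\sum_{l_{\cU}}\ \sum_{s\in\cL(C,l_{\cU})}2^{-ka}\prod_{t\in\cU}\big(2^{a-\nu+1}q_t(l_t)\big)\\
&\leq2^{J-ka+(k+r)(a-\nu+1)}=1/n.
\end{align*}
With \eqref{eq:chan}, we obtain
\begin{align}
\PP[S\in\cL]\leq(8T+1)/n.\label{eq:list}
\end{align}

\subsection{An arbitrary selection rule}
For each value $v$ of the view $V$, let $\cL(v)$ be the set of all $s$ with $\PP[S=s|V=v]\geq2^{-J}$. This set has at most $2^J$ elements, and we take it to be empty when $v$ has probability zero. Applying \eqref{eq:list} to each of the $\binom Tz$ possible coalitions and summing gives $\PP[S\in\cL(V)]=O(1/n)$, uniformly over all attacks. Hence
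\begin{align*}
H(S|V)\geq J\,\PP[S\notin\cL(V)]\geq(1-\alpha)n-o(n).
\end{align*}
Since $ku\leq1$, all but at most $k$ bits of $S$ are bits of $F$. Therefore $H(F|V)\geq H(S|V)-k$, and \eqref{eq:priv} holds.

\begin{rem}\label{rem:strong}
Assume $z\leq\tau-2$. Theorems~\ref{th:storage}--\ref{th:ach} remain true if $L_t$ is allowed to be a function of $(\cZ,M_{\cZ},M_t)$, in the spirit of the strong local leakage of \cite{sv}. Indeed, fix $\cZ$ and $t\in\cU$. The seed is independent of $(\sigma_t,M_{\cZ})$, which contains at most $\tau-1$ of its shares, and $W_t$ is uniform given $(\sigma,\sigma_t,M_{\cZ})$. The proof above then applies with $(\sigma_t,M_{\cZ})$ in place of $\sigma_t$ in $p_t$ and $q_t$. The converses still hold because the class of attacks is larger.
\end{rem}

\section{Proof of Theorem \ref{th:static}}
Achievability follows from Theorem~\ref{th:region}(i). For the converse, use the leakage functions and the typical outcomes from the proof of Lemma~\ref{lem:poly}. Privacy against static attacks gives, for each fixed $\cZ$,
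\begin{align}
\EE[g_{\cZ}]=H(F|V_{\cZ})/n\geq1-\alpha-o(1).\label{eq:stat}
\end{align}
As in that proof, we obtain an admissible $h$ with $E_{\cZ}(h)\geq1-\alpha$ for this one coalition. By \eqref{eq:xy}, $\lambda\geq\mu+\frac{1-\alpha}{\tau-z}$.

Now assume that $\alpha=0$ or $\lambda=\mu+\frac{1-\alpha}{\tau-z}$. Then every admissible $h$ satisfies $E_{\cZ}(h)\leq1-\alpha$ for all $\cZ$. In the first case this follows from \eqref{eq:A} and $h(0|\cA)\leq1$, and in the second case from \eqref{eq:xy}. Limit points of $\iota/n$ along typical outcomes are admissible, so \eqref{g3} gives $g_{\cZ}\leq1-\alpha+o(1)$ uniformly over typical outcomes. With \eqref{eq:tail} and \eqref{eq:stat}, we deduce in turn that
\begin{align*}
\EE\big[[g_{\cZ}-1+\alpha]^+\big]=o(1),\qquad\EE\big[[1-\alpha-g_{\cZ}]^+\big]=o(1).
\end{align*}
Summing the second relation over all $\cZ$ yields \eqref{eq:min}. Thus the conclusion of Lemma~\ref{lem:poly} holds, and Appendix~\ref{app:reg} gives \eqref{eq:stair} for some $k$. This settles the case $\alpha=0$. If $\lambda=\mu+\frac{1-\alpha}{\tau-z}$, then \eqref{eq:stair} forces $k=\tau-z$, and hence $\rho\geq T\mu+\frac{z-\tau\alpha}{\tau-z}$.

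\end{document}
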